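# A Short Proof that QFlip Converges Against a Periodic Opponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** FlipIt is a security game in which two players covertly take a resource from one another. Oakley and Oprea designed a Q-Learning strategy for this game, QFlip, and proved that with no future discount it learns to move immediately after a Periodic opponent. We give a simpler proof. Except at certain random ticks, which we call slips, QFlip obeys a deterministic rule that plainly converges. A single product estimate shows that every slip has a fixed positive chance of being the last. The argument needs no recurrence lemma and no analysis of how individual states are learned. It shows that, with probability 1, QFlip eventually makes no errors at all. We also show by example that the observation scheme named in the original statement must be replaced by the one used in its proof.

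**Keywords:** Security games · FlipIt · Reinforcement learning · Adaptive strategies

## 1 Introduction

A persistent attacker may hold a key or a machine for a long time without its owner noticing. The FlipIt game of van Dijk et al. [2] captures this situation. Either player can pay to seize a shared resource, and neither is told when the other does so. A Last Move (LM) player learns the time of the opponent's latest move whenever it moves itself, and can use this feedback to adapt.

Oakley and Oprea [4] proposed QFlip, an LM strategy based on Q-Learning. Their main theorem says that QFlip with future discount $\gamma=0$ converges to the optimal LM strategy against an opponent of period $\delta$. Their proof follows the learning process state by state. It bounds the time needed to reach the critical state $\delta+1$ after a move. It then shows by induction that this state recurs, with separate estimates for the initial state and for unvisited states. Next it shows that a move is eventually tried in the critical state. Finally, it lets the exploration rate tend to zero in two classes of states.

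In this paper we instead ask how likely it is that all of QFlip's remaining coin tosses come out favorably. This event consists of a single trajectory, so its probability is an explicit product. The trajectory meets at most $\delta+2$ states, so the product has a positive lower bound that does not depend on the past. That bound is the only probabilistic estimate we need. Our contributions are:

- We give a short, self-contained proof of the convergence theorem, in the strong form that play is almost surely exact from some tick on.
- We make the assumptions of the original proof explicit and show that they are needed. In particular, Theorem 1 of [4] names the ownLM observation scheme, whereas its proof, Figure 4, introduction and conclusions all concern oppLM. We prove the oppLM theorem and show that the statement with ownLM is false.

*Paper organization.* Section 2 discusses earlier work. Sections 3 and 4 define the game and the strategy. Section 5 contains the proof. Section 6, which the proof does not use, examines the assumptions, and Section 7 concludes.

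## 2 Related Work

van Dijk et al. [2] introduced FlipIt and identified moving right after a Periodic opponent as the best LM response. The QFlip strategy and its convergence theorem are due to Oakley and Oprea [4], and theirs is the only earlier proof we know. We retain two of their observations, namely the state transitions and the fact that each entry of the Q table changes at most once. Both are derived below. Greige and Chin [3] later studied deep Q-Learning in FlipIt experimentally.

The classical convergence theorems for Q-Learning and its on-policy relatives [6,5] concern finite state spaces in which every action is tried infinitely often in every state. They do not apply here, since QFlip has infinitely many states and eventually stops exploring.

The principle that an event with a uniformly positive chance must eventually occur is standard; see Williams [7, Section 10.11]. Studying a learner after its last exploratory step is also a known device, used for example by Chica et al. [1, Proposition 12] for pricing algorithms. For QFlip it is not clear in advance that such a last step exists, because each of the infinitely many states has its own exploration schedule. Moreover, the tie-breaking coin never decays. Our contribution is a notion of slip that handles both kinds of coin, and the infinite state space, in one estimate.

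## 3 Background on the FlipIt Game

We use the discrete game of [4], with ticks $t=1,2,\dots$. Player 0 owns the resource at the start and wins simultaneous moves. Player 1 pays $k_1>0$ per move, and its benefit is its time in control minus its payments.

*Periodic Strategy.* Player 0 uses the strategy $\mathcal P_\delta$, where $\delta$ is a positive integer. It moves at times $R,R+\delta,R+2\delta,\dots$, with the phase $R$ uniform in $\{0,\dots,\delta\}$.

*Last Move Feedback.* A move by Player 1 at tick $t$ reveals Player 0's latest move before $t$, if there is one. Player 1's move is *flipping* if it reveals a move not seen before, and *consecutive* otherwise.

*Optimal Strategy.* As in [4], the *optimal LM strategy* is to move one tick after each move of Player 0 and at no other time. It earns $\delta-1-k_1$ per period. No strategy earns more than $\max(0,\delta-1-k_1)$ in a period, since Player 1 controls at most $\delta-1$ of its ticks, and none without paying. (For fractional costs $\delta-1<k_1<\delta$, staying out is thus slightly better in the discrete game. The convergence proved below holds for these costs too.)

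## 4 The QFlip Strategy

### 4.1 States and Rewards

At tick $t$, Player 1 observes a state $s_t$ and either waits (action 0) or moves (action 1). In the oppLM scheme, $s_t$ is the time elapsed since the latest revealed move of Player 0, and $s_t=-1$ as long as none has been revealed.

Let $C=\{1,\dots,\delta+1\}$. The rules of the game give two facts.

- **(G1)** In a state $1\le s\le\delta$, a move is consecutive, and both actions lead to $s+1$.
- **(G2)** In a state $s>\delta$, or in state $-1$ at a tick $t>\delta$, a move is flipping and leads into $C$. A move in state $\delta+1$ comes one tick after a move of Player 0 and leads to state 2.

Indeed, in state $s\ge1$ at tick $t$, the first unrevealed move is at time $t-s+\delta$, which precedes $t$ exactly when $s>\delta$. In state $-1$ it is at time $R\le\delta$. A flipping move reveals a time in $[t-\delta,t-1]$, and this time is $t-1$ when $s=\delta+1$.

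The reward is $0$ for waiting, $-k_1$ for a consecutive move, and $(\rho-k_1)/c$ for a flipping move. Here $c>0$ is a constant and $\rho$ is the opponent's mean time between moves. As in the analysis of [4], $\rho=\delta$. QFlip enters the game only if $k_1<\rho$, so the flipping reward is positive.

### 4.2 Value Estimation and Action Choice

**Value Estimation.** QFlip keeps a table $Q(s,a)$, initially zero. When action $a$ is taken in state $s$ for the $n$th time, giving reward $r$ and next state $s'$, it sets

$$Q(s,a)\leftarrow Q(s,a)+\frac1n\Bigl(r+\gamma\max_{a'}Q(s',a')-Q(s,a)\Bigr).$$

For $\gamma=0$, this makes $Q(s,a)$ the mean of the rewards received for action $a$ in state $s$.

**Action Choice.** At a *tie*, meaning $Q(s_t,0)=Q(s_t,1)$, QFlip waits with probability $p$ and moves with probability $1-p$. When there is no tie, it *explores* with probability $\epsilon e^{-dv}$, where $v$ counts its visits to $s_t$ and $0\le\epsilon,d<1$. An exploring player picks a uniformly random action. Otherwise it picks the action with the larger $Q$ value.

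**Standing Assumptions.** We make the same assumptions as the proof in [4].

- **(A1)** $0\le p<1$. This is a hypothesis of [4, Lemma 2].
- **(A2)** The exploration rate tends to zero, that is, $d>0$ or $\epsilon=0$. This is used in the proof of [4, Theorem 1].
- **(A3)** The initial state $-1$ always counts as a tie. This is the rule used to obtain [4, Equation (7)].

## 5 Theoretical Analysis for Periodic Opponent

**Theorem 1.** *Let $\gamma=0$ and $k_1<\delta$, and let QFlip with the oppLM scheme play against $\mathcal P_\delta$. With probability 1, there is a tick after which QFlip follows the optimal LM strategy exactly.*

Call a tick a *slip* if QFlip explores or waits at a tie. We first check that play without slips converges, and then show that there are only finitely many slips.

**Lemma 1.** *Let $t>\delta$, and suppose that no tick from $t$ on is a slip. Then, from tick $t$ on, QFlip visits at most $\delta+2$ states, meets at most one tie in each, and eventually follows the optimal LM strategy.*

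*Proof.* Waiting always earns 0. By (G1) and (G2), moving always earns a negative reward in states $1\le s\le\delta$ and a positive reward in states $s>\delta$. So a state $s\ge1$ is tied until the first move there, and is never tied again. At a tick that is not a slip, QFlip therefore obeys the following rule:

> Wait if the state is one of $1,\dots,\delta$ and a move has already been made in it. Otherwise, move.

By (G1) and (G2), all states after $s_t$ then lie in $C$, and play runs around the cycle $2\to3\to\dots\to\delta+1\to2$. Every tie produces a move, which either ends that tie or leaves state $-1$ for good. After one lap a move has been made in each of $2,\dots,\delta$. From then on QFlip moves exactly in state $\delta+1$, that is, one tick after each move of Player 0. ∎

**Proof of Theorem 1.** Put

$$\eta=(1-p)\prod_{v\ge0}\bigl(1-\epsilon e^{-dv}\bigr).\tag{1}$$

All factors are positive and $\sum_v\epsilon e^{-dv}<\infty$, so $\eta>0$.

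Condition on $R$ and on the entire history before a tick $t>\delta$. This history has exactly one continuation without slips. Its probability is a product with one factor per tick, namely $1-p$ at a tie and $1-\epsilon e^{-dv}$ otherwise. Group the factors by state. A given state has at most one tie, by Lemma 1, and its visits have distinct values of $v$, so it contributes at least $\eta$. By Lemma 1 again, at most $\delta+2$ states contribute. Hence

$$P[\text{no slip from tick }t\text{ on}\mid R,\text{ history before }t]\ \ge\ \eta^{\delta+2}.\tag{2}$$

Applying (2) at tick $\delta+1$, and at the tick following each later slip, gives

$$P[\text{at least }n\text{ slips after tick }\delta]\ \le\ \bigl(1-\eta^{\delta+2}\bigr)^n\longrightarrow0 .$$

So with probability 1 there are only finitely many slips, and Lemma 1 completes the proof. ∎

The events "QFlip plays optimally at every tick from $t$ on" increase with $t$. By Theorem 1 their probability tends to 1, which gives the conclusion as it is phrased in [4]. It also follows that the benefit per tick converges almost surely to $(\delta-1-k_1)/\delta$.

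## 6 The Role of the Assumptions

In this section we confirm that our reading of the theorem gives nothing away. Throughout, $\gamma=0$, $\delta\ge2$ and $k_1<\delta$.

**Parameters.** If $p=1$, QFlip never moves. If $p<1$ and $d=0<\epsilon$, it moves at every tick with conditional probability at least $\min(1-p,\epsilon/2)$, and so almost surely makes infinitely many mistimed moves. Thus (A1) and (A2) are necessary. We assume both below, so that $\eta>0$.

**Observation Scheme.** In the ownLM scheme, $s_t$ is the time since Player 1's own latest move, or since time 0 if it has not moved. The mention of this scheme in the statement of [4, Theorem 1] is evidently a misprint, and the statement fails if it is taken literally.

**Proposition 1.** *If $k_1<\delta/(1+c(\delta-1))$, then with probability at least $\eta/(\delta+1)$, QFlip with the ownLM scheme moves at every tick.*

*Proof.* Suppose that $R=0$ and no slip occurs. QFlip moves at the initial tie, and remains in state 1 as long as it keeps moving. Its rewards come in blocks, each consisting of one reward $(\delta-k_1)/c$ followed by $\delta-1$ rewards $-k_1$. The bound on $k_1$ makes every partial sum positive. Hence $Q(1,1)>0=Q(1,0)$ after every tick, and QFlip never stops moving. This trajectory has one state and one tie, so given $R=0$ its probability is at least $\eta$. ∎

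**Initial State.** Without (A3), a move made before the opponent's first move can discourage QFlip permanently. This is the only way in which convergence can then fail.

**Proposition 2.** *Suppose that QFlip uses oppLM but treats state $-1$ like any other state. With probability at least $\eta\delta/(\delta+1)$, it moves at tick 1 and never again. Almost surely, it either stays in state $-1$ forever or eventually follows the optimal LM strategy.*

*Proof.* Suppose that $R\ge1$ and no slip occurs. The move at tick 1 is consecutive, so $Q(-1,1)=-k_1<0=Q(-1,0)$, and QFlip waits in state $-1$ forever. This trajectory also has one state and one tie, which proves the first claim. For the second, run the proof of Theorem 1 from the first tick $t>\delta$ with $s_t\ne-1$, if there is one. State $-1$ never recurs, so (A3) is not used. ∎

## 7 Conclusions

Against a Periodic opponent, QFlip with $\gamma=0$ is a randomly perturbed version of a simple rule: move unless a move in the current state has already proved wasteful. This rule converges after one lap of a finite cycle, and the perturbations stop because each has a fixed chance of being the last. The constant in (2) is crude and is not meant to predict the learning speeds measured in [4]. The argument also relies on the reward being determined by the state and the action, so opponents with random intervals between moves would need a different analysis.
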